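# SECOND ORDER POINTS OF THE ℓ¹-PENALTY SCHEME: APPROXIMATE STRONG STATIONARITY FOR OBSTACLE CONTROL WITH BOUNDED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell^1$-penalty scheme of Hintermüller, Löbhard and Tber for the optimal control of the obstacle problem is analyzed at second order points. Its finite termination at a strongly stationary point, known in finite dimensions, fails in function space. We prove that it holds up to any prescribed tolerance, for symmetric elliptic operators with Lipschitz coefficients, bounded data and unconstrained controls. Every second order point with penalty parameter $\gamma$ yields, after an explicit correction, a feasible point that satisfies the sign and complementarity conditions of strong stationarity exactly, and the remaining equations up to $O((\log\gamma)^{-1/6})$. For a Hölder continuous load, the rate is algebraic. Neither strict complementarity nor regularity of the free boundary is assumed. For the Laplacian and a continuous load, all accumulation points are M-stationary. In dimensions two and three, for a smooth load and a generic tracking target, their adjoint states also have the sign required by strong stationarity.

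*Mathematics Subject Classification.* 49M30, 49K21, 90C33, 35J86.

*Key words and phrases.* Optimal control of variational inequalities, elastic mode algorithm, second order points, strong stationarity, M-stationarity.

## 1. INTRODUCTION

We consider the optimal control of the obstacle problem,

$$
\begin{aligned}
&\text{Minimize } J(y,u)=j(y)+\tfrac\nu2\|u\|^2_{L^2(\Omega)}\\
&\text{over } (y,u,\xi)\in H_0^1(\Omega)\times L^2(\Omega)\times H^{-1}(\Omega)\\
&\text{subject to } Ay=u+f+\xi,\quad y\ge0,\quad \xi\ge0,\quad \langle\xi,y\rangle=0,
\end{aligned}\tag{1}
$$

and its $\ell^1$-penalization, also called the elastic mode,

$$
\text{Minimize } J(y,u)+\gamma\langle\xi,y\rangle\quad\text{subject to } Ay=u+f+\xi,\quad y\ge0,\quad\xi\ge0. \tag{2}
$$

In finite dimensions, Anitescu, Tseng and Wright [5] showed that, under a linear independence condition, a method which computes second order points of the penalized problem stops at a strongly stationary point after finitely many increases of $\gamma$. Results on M-stationary limits under second order conditions are given in [5, 18, 21].

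Hintermüller, Löbhard and Tber [16] introduced (2) in function space. They proved that first order points accumulate at solutions of a C-stationarity system, and that a first order point which is feasible for (1) is strongly stationary. They asked whether the scheme is exact in function space, and they left open how second order points could be used to obtain an analog of the termination theorem of [5].

Two difficulties are known. First, a feasible first order point of (2) carries Lagrange multipliers for (1), and these need not exist [6]. Their existence is an assumption in several sufficient optimality conditions, cf. [1, 10]. Second, the adjoint states are a priori only weakly compact. Fine perforations of the inactive set can leave an additional term in the limiting adjoint equation [3, 14]. Accordingly, penalty and relaxation methods usually give C-stationary limits [15, 16], and the M-stationarity result of [23] assumes that the regularized adjoint states converge in capacity.

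This paper answers the question of [16] for bounded data and unconstrained controls, with $A$ a symmetric elliptic operator with Lipschitz coefficients. Exact termination fails on an open set of data (Proposition 3.9). However, every second order point of (2) determines a nearby feasible point of (1) which is $\varepsilon$-strongly stationary, and $\varepsilon\to0$ as $\gamma\to\infty$, uniformly over all such points (Theorem 3.8). Here the sign conditions hold exactly, on the true active and biactive sets. In particular, the steepest descent slope of the nonsmooth reduced objective is $O(\varepsilon)$.

The rate is logarithmic for bounded $f$ and algebraic for Hölder continuous $f$. In the latter case, the Hessian may even have negative curvature of size $o(\gamma)$, and this order is optimal. The theorem holds in every dimension and assumes nothing about the solutions of (1).

We also study the limit $\gamma\to\infty$ for $A=-\Delta$ and continuous $f$. Accumulation points are M-stationary (Theorem 4.2), although they need not be strongly stationary. In dimensions two and three, for smooth $f$ and a generic tracking target, the limiting adjoint state is moreover non-positive on the active set (Theorem 4.5). Loads that are merely in $L^2(\Omega)$, abstract operators and control constraints, all of which are admitted in [16], are not covered.

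The proofs build directions of negative curvature from the adjoint state $p$. The multipliers of (2) satisfy $p\le\gamma y$, so $p$ is an admissible variation of $y$ wherever $p\ge0$. The main work is to separate this region from the set where $p$ is negative. We borrow several ideas from free boundary theory: the competition of two subsolutions with disjoint supports [4], the use of non-degeneracy to turn an approximate sign into an exact one [2, 8], and the combination of a stability inequality with Bochner's identity [22].

Section 2 fixes the stationarity concepts and collects uniform bounds. Section 3 proves the main theorem and discusses exactness. Section 4 treats the accumulation points.

**Notation.** We set $V=H_0^1(\Omega)$, $\|w\|_V^2=\langle Aw,w\rangle$ and $G=A^{-1}$. The $L^2(\Omega)$-norm and scalar product are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|\cdot\|_q$ is the $L^q$-norm. We write $w_\pm=\max(\pm w,0)$, and $(w)_r$ is the mean of $w$ over the ball $B_r$. Functions in $V$ are taken quasi-continuous, and q.e. means up to a set of capacity zero. Non-negative elements of $V^*$ are identified with Radon measures, which do not charge such sets. In Sections 2 and 3, the constants $C,c>0$ depend only on the data of (1).

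## 2. FIRST AND SECOND ORDER POINTS

The following assumption holds throughout.

**Assumption 2.1.** The set $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded Lipschitz domain, $\nu>0$ and $f\in L^\infty(\Omega)$. The operator is $A=-\operatorname{div}(a\nabla\cdot)$, with $a$ symmetric, uniformly positive definite and Lipschitz continuous. The objective is $j(y)=\int_\Omega\ell(x,y(x))\,dx$, with $\ell$ measurable in $x$ and $C^2$ in $y$. The functions $\ell(\cdot,0)$, $\ell_y(\cdot,0)$ and $\ell_{yy}$ are bounded, and $\ell_y$ is bounded from below on $\Omega\times[0,\infty)$.

This includes the tracking functional $j(y)=\frac12\|y-y_d\|^2$ with $y_d\in L^\infty(\Omega)$.

### 2.1. Stationarity Concepts.

Let $S(u)$ be the solution of the obstacle problem in (1), and let $\xi_u=AS(u)-u-f$. The critical cone and its dual are

$$
\mathcal K(u)=\{\varphi\in V\mid \varphi\ge0 \text{ q.e. on }\{S(u)=0\},\ \langle\xi_u,\varphi\rangle=0\},
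$$

$$
\mathcal K(u)^+=\{\lambda\in V^*\mid\langle\lambda,\varphi\rangle\ge0\ \text{ for all }\varphi\in\mathcal K(u)\}.
$$

We call $u$ *$\varepsilon$-strongly stationary* if there are $p\in V$ and $\lambda\in V^*$ with

$$
-p\in\mathcal K(u),\qquad\lambda\in\mathcal K(u)^+,\qquad\|Ap+j'(S(u))-\lambda\|_{V^*}+\|\nu u-p\|\le\varepsilon. \tag{3}
$$

For $\varepsilon=0$ this is strong stationarity [20]. For $\varepsilon>0$, the point is strongly stationary after a linear term of size $\varepsilon$ is added to $J$.

Condition (3) also bounds the slope of $\Phi(u)=J(S(u),u)$. By [19], the directional derivative $z=S'(u;h)$ satisfies $z\in\mathcal K(u)$, $Az-h\in\mathcal K(u)^+$ and $\|z\|_V\le C\|h\|$. Hence

$$
\Phi'(u;h)\ge\langle\lambda,z\rangle+\langle Az-h,-p\rangle-C\varepsilon\|h\|\ge-C\varepsilon\|h\|\qquad\text{for all }h\in L^2(\Omega). \tag{4}
$$

We always take $\gamma\ge1$. As in [16, Prop. 2.6], a feasible point of (2) is a *first order point* if $p:=\nu u$ belongs to $V$ and there are $\vartheta\in V^*$ and $\tau\in V$ such that, with $g:=j'(y)$,

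$$
\begin{gathered}
Ap+g=\lambda:=\vartheta-\gamma\xi,\qquad\tau=\gamma y-p,\\
\vartheta\ge0,\qquad\tau\ge0,\qquad\langle\vartheta,y\rangle=\langle\xi,\tau\rangle=0.
\end{gathered}\tag{5}
$$

Thus $\vartheta$ is concentrated on $\{y=0\}\subset\{p\le0\}$, and $\xi$ is concentrated on $\{p=\gamma y\}\subset\{p\ge0\}$. The *scaled complementarity gap* is

$$
\kappa:=\gamma^2\langle\xi,y\rangle=\gamma\langle\xi,p\rangle .
$$

**Definition 2.2.** A direction $(\varphi,v,\eta)\in V\times L^2(\Omega)\times V^*$ is *two-sided* if both points $(y,u,\xi)\pm s(\varphi,v,\eta)$ are feasible for (2) for some $s>0$. For $\Lambda\ge0$, a first order point is a *$\Lambda$-second order point* if all two-sided directions satisfy

$$
\int_\Omega\ell_{yy}(x,y)\varphi^2+\nu\|v\|^2+2\gamma\langle\eta,\varphi\rangle\ge-\Lambda\big(\|\varphi\|_V^2+\|v\|^2\big).
$$

For $\Lambda=0$ we speak of a *second order point*.

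Every local minimizer of (2) is a second order point, since it is a local minimizer on a line segment in each two-sided direction. We only use the following consequence of the definition:

$$
-\gamma\langle\eta,\varphi\rangle\le C(1+\Lambda)\big(\|\varphi\|_V^2+\|v\|^2\big). \tag{6}
$$

### 2.2. Uniform Bounds.

We begin with a form of Kato's inequality, cf. [7].

**Lemma 2.3.** *Let $w\in V$, and let $Aw$ be a difference of non-negative elements of $V^*$. Then $Aw_+\le\chi_{\{w>0\}}Aw$ as measures. In particular, $\chi_{\{w=0\}}Aw\le0$ if $w\ge0$.*

*Proof.* For $0\le\phi\in C_c^\infty(\Omega)$ and $\theta_t=\min(w_+/t,1)$ we have $\langle Aw,\phi\theta_t\rangle\ge\int\theta_t\,a\nabla w\cdot\nabla\phi$. Let $t\to0$ and use dominated convergence. $\square$

**Proposition 2.4.** *Every first order point satisfies*

$$
\|y\|_V+\|p\|_V+\|y\|_\infty+\|p\|_\infty+\|g\|_\infty+\|\xi\|_\infty+\kappa\le C,\tag{7}
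$$

$$
Ap_+\le-(g+\gamma\xi)\chi_{\{p>0\}}\le C,\qquad Ap_-\le g\chi_{\{p<0\}}\le C. \tag{8}
$$

*Moreover, $y+|p|\le C\operatorname{dist}(\cdot,\partial\Omega)^{\alpha}$ for some $\alpha>0$ depending only on $\Omega$ and $A$.*

*Proof.* Testing the adjoint equation with $y$ and the state equation with $p$ gives

$$
2\gamma\langle\xi,y\rangle+(g,y)+\nu(u+f,u)=0.
$$

Since $g\ge-C$, it follows that $\gamma\langle\xi,y\rangle+\|u\|^2\le C(1+\|y\|)$. Together with $\|y\|_V^2=(u+f,y)+\langle\xi,y\rangle$, this bounds $\|y\|_V$ and $\|u\|$. From (5) we have $\langle\lambda,p\rangle=-\langle\vartheta,\tau\rangle-\kappa$. Therefore $\|p\|_V^2+\kappa\le-(g,p)\le C$.

Lemma 2.3, applied to $p$, $-p$ and $\tau$, gives the first inequality in each part of (8), and also $A\tau\le\gamma|u+f|+|g|$. Here we used

$$
A\tau=\gamma(u+f)+g+2\gamma\xi-\vartheta. \tag{9}
$$

Since $|g|\le C(1+y)$, comparison yields $y+|p|\le C\,G(1+y+|p|)$. A finite bootstrap in Lebesgue spaces bounds $y$, $p$ and $g$ in $L^\infty(\Omega)$. Then $y+|p|\le C\,G1$, and $G1$ is Hölder continuous on $\bar\Omega$ and vanishes on $\partial\Omega$.

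Finally, apply the last assertion of Lemma 2.3 to $y$ and to $\tau$. It gives $\xi\le|u+f|$ on $\{y=0\}$ and $2\gamma\xi\le\gamma|u+f|+|g|$ on $\{\tau=0,\ y>0\}$. These two sets carry $\xi$. $\square$

In particular, $|Ay|\le C$, so $y$ is continuous on $\bar\Omega$ and $C^1$ in $\Omega$. In the open set $\{y>0\}$ we have $Ap=-g-\gamma\xi$. Thus $p$ belongs to $W^{2,q}_{\rm loc}$ there for all $q<\infty$. For $\delta>0$, the set $\{p\ge\delta\}$ is a compact subset of $\{y>0\}$, and its distance from $\partial\Omega$ is at least $c\delta^{1/\alpha}$.

We use the following standard estimates in a ball $B_r=B_r(x_0)\subset\Omega$, see [12, Ch. 8] and [13, Ch. 4]. For $w\in H^1(B_r)$ and a constant $b\ge0$,

$$
\sup_{B_{r/4}}w\le C\big((w)_{r/2}+br^2\big)\qquad\text{if } w\ge0,\ Aw\le b, \tag{10}
$$

$$
(w)_{r/2}\le C\big(\inf_{B_{r/4}}w+br^2\big)\qquad\text{if } w\ge0,\ Aw\ge-b, \tag{11}
$$

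$$
|\nabla w(x_0)|\le C\big(r^{-1}\sup_{B_r}|w|+br\big)\qquad\text{if } |Aw|\le b. \tag{12}
$$

Suppose that $w\ge0$, $Aw\le b$, and $w$ vanishes on a fraction at least $\theta$ of $B_{r/2}$. Applying (11) to $\sup_{B_r}w-w$ gives

$$
\sup_{B_{r/4}}w\le(1-c\theta)\sup_{B_r}w+br^2. \tag{13}
$$

For the state, (10) and (11) combine to

$$
\sup_{B_{r/4}}y\le C\big(\inf_{B_{r/4}}y+r^2\big). \tag{14}
$$

## 3. APPROXIMATE STRONG STATIONARITY

At first order points, $\kappa$ is bounded but need not be small. We show that it tends to zero at second order points, and then that it controls the residual in (3).

### 3.1. The Complementarity Gap for Bounded Loads.

The set where $p$ is small contributes little to $\kappa$.

**Lemma 3.1.** *Every first order point satisfies $\gamma\int_{\{p<t\}}\xi p\le Ct$ for all $t>0$.*

*Proof.* Test the adjoint equation with $m=\min(p_+,t)$. Since $\langle\vartheta,m\rangle=0$ and $\langle Ap,m\rangle\ge0$, we get $\gamma(\xi,m)\le-(g,m)\le Ct$. $\square$

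On the complementary set there is a pointwise gradient bound, although $p$ may change sign and $\vartheta$ may be singular.

**Lemma 3.2.** *There are $\sigma>0$ and $\gamma_0$, depending only on the data, such that every first order point with $\gamma\ge\gamma_0$ satisfies*

$$
|\nabla p|^2\le C\gamma p\qquad\text{on }\{p\ge\gamma^{-\sigma}\}.
$$

*Proof.* Let $t=p(x_0)\ge\delta:=\gamma^{-\sigma}$ and $d=\operatorname{dist}(x_0,\partial\Omega)\ge c\delta^{1/\alpha}$. For $r\le d$ put

$$
s_\pm(r)=\sup_{B_r(x_0)}p_\pm+C_1r .
$$

One of the functions $p_\pm$ vanishes on at least half of $B_{r/2}$. If $C_1$ is large, (8) and (13) give $s_\pm(r/4)\le(1-c)s_\pm(r)$ for that sign. Both functions $s_\pm$ are increasing, so iteration yields $s_+(r)s_-(r)\le C(r/d)^{\alpha'}$ with a fixed $\alpha'>0$. Since $s_+\ge\delta$, we obtain

$$
\sup_{B_r}p_-\le C\delta^{-1}(r/d)^{\alpha'}.
$$

Now take $r=(t/\gamma)^{1/2}\le C\gamma^{-1/2}$. If $\sigma$ is small and $\gamma$ is large, then $r\le d$ and the last bound is at most $\delta$. Thus $p+t\ge0$ in $B_r$.

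We also have $A(p+t)\ge-C\gamma$, since $\vartheta\ge0$. By (11), $(p+t)_{r/2}\le Ct$. Applying (10) to $p_+$ shows that $|p|\le Ct$ in $B_{r/4}$.

Finally, $y(x_0)\ge t/\gamma=r^2$. By (14), $y>0$ in $B_{cr}$ for a fixed $c\in(0,1/4)$. In this ball $|Ap|\le C\gamma$, and (12) gives $|\nabla p(x_0)|\le C(t/r+\gamma r)\le C(\gamma t)^{1/2}$. $\square$

The next proof truncates $p$ with a logarithmic cutoff in its range.

**Proposition 3.3.** *Every $\Lambda$-second order point with $\gamma\ge2$ satisfies*

$$
\kappa\le C\,\frac{1+\Lambda}{\log\gamma}.
$$

*Proof.* By (7) we may assume $\gamma\ge\gamma_0$. Let $\delta=\gamma^{-\sigma}$ and $L=\frac12\log(1/\delta)$. Define $F\in C^{1,1}(\mathbb R)$ by $F=0$ on $(-\infty,\delta]$ and

$$
F'(s)=\min\{L^{-1}\log(s/\delta),\,1\}\qquad\text{for }s\ge\delta .
$$

Then $F''(s)=1/(Ls)$ on $(\delta,\sqrt\delta)$, and $F''=0$ elsewhere. Set

$$
\varphi=F(p),\qquad\eta=-\gamma\xi F'(p),\qquad v=-gF'(p)-F''(p)\,a\nabla p\cdot\nabla p .
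$$

These functions are supported in a compact subset of $\{y>0\}$, and the chain rule gives $A\varphi=v+\eta$. Since $0\le\varphi\le\gamma y$ and $|\eta|\le\gamma\xi$, the direction is two-sided. Clearly $\|\varphi\|_V\le C$.

Testing the adjoint equation with $F'(p)$ gives $\int F''(p)|\nabla p|^2\le C$. Lemma 3.2 gives $F''(p)|\nabla p|^2\le C\gamma/L$ pointwise. Hence

$$
\|v\|^2\le C(1+\gamma/L).
$$

For $s\ge2\sqrt\delta$ we have $F'(s)=1$ and $F(s)\ge s/2$. Thus (6) implies

$$
\frac{\gamma^2}{2}\int_{\{p\ge2\sqrt\delta\}}\xi p\le\gamma^2\int_\Omega\xi F'(p)F(p)\le C(1+\Lambda)(1+\gamma/L).
$$

Divide by $\gamma$ and add the bound of Lemma 3.1 with $t=2\sqrt\delta$. $\square$

### 3.2. The Complementarity Gap for Hölder Loads.

Where $f$ is negative, $p$ has an exact sign on balls whose radius does not depend on $\gamma$.

**Lemma 3.4.** *There are $\delta_0\in(0,1)$ and $\sigma_1\ge1$, depending only on the data, with the following property. Consider a first order point, and let $\delta\le\delta_0$, $r_0\le\delta^2$ and $B_{r_0}(x_0)\subset\Omega$. Suppose that*

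$$
p(x_0)\ge\delta,\qquad\text{and}\qquad f\le-\frac{\delta}{2\nu},\quad y\le\delta^3\quad\text{in }B_{r_0}(x_0).
$$

*Then $p\ge0$ in $B_\rho(x_0)$, where $\rho=r_0^{\sigma_1}$.*

*Proof.* Let $M=4\nu(\|g\|_\infty+1)/\delta$. The hypotheses imply $\gamma\ge\delta^{-2}$. For small $\delta_0$ we therefore have $M<\gamma$, and $My\le\delta/4$ in $B_{r_0}$. Put

$$
w=(My-p)_+,\qquad z=(p-My)_+,
$$

and note that $A(My-p)=M(u+f)+g+(M+\gamma)\xi-\vartheta$.

On $\{w>0\}\cap B_{r_0}$ we have $\tau>0$, hence $\xi=0$, and also $u\le\delta/(4\nu)$. On $\{z>0\}$ we have $p>0$, hence $\vartheta=0$. Lemma 2.3 gives

$$
Aw\le-\chi_{\{w>0\}},\qquad Az\le C/\delta\qquad\text{in }B_{r_0}. \tag{15}
$$

Let $r_i=4^{-i}r_0$, and let $W_i$ and $Z_i$ be the suprema of $w$ and $z$ over $B_{r_i}$. Both sequences are non-increasing and bounded by $C$, and $Z_i\ge z(x_0)\ge\delta/2$. Choose $\theta$ such that $C\theta=1/32$ for the constant in (10). At each step there are two alternatives.

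- The set $\{w>0\}$ occupies a fraction at most $\theta$ of $B_{r_i/2}$. Then $W_{i+1}\le W_i/32$ by (10).
- Otherwise, $z$ vanishes on a fraction at least $\theta$ of $B_{r_i/2}$. Then (13) gives $Z_{i+1}\le(1-c\theta)Z_i+C\delta^3\le(1-c\theta/2)Z_i$ for small $\delta_0$.

The second alternative occurs at most $N\le C\log(1/\delta)$ times. Consequently,

$$
W_i/r_i^2\le C\,r_0^{-2}\,32^{N}\,2^{-i}.
$$

Fix $c_1>0$, depending only on the data, such that the barriers $\psi_i(x)=c_1(|x-x_0|-r_i/2)_+^2$ satisfy $|A\psi_i|\le1$ in $B_{r_i}$. For some $i\le C\log(1/r_0)$ we have $W_i\le c_1r_i^2/8$. Then $(w-\psi_i)_+\in H_0^1(B_{r_i})$. Testing (15) with this function shows that it vanishes. Hence $w=0$ in $B_{r_i/2}$, which proves the assertion. $\square$

**Lemma 3.5.** *Consider a first order point with $p\ge0$ in an open set $\omega\subset\Omega$. Then $p\in W^{2,q}_{\rm loc}(\omega)$ for all $q<\infty$, and*

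$$
Ap=-(g+\gamma\xi)\chi_{\{p>0\}}\qquad\text{in }\omega. \tag{16}
$$

*At a $\Lambda$-second order point, every $\zeta\in C_c^\infty(\omega)$ satisfies*

$$
\gamma^2\int_\Omega\zeta^2\xi p\le C(1+\Lambda)\|\zeta\|_{C^2}^2. \tag{17}
$$

*Proof.* By (5) and (8), $-(g+\gamma\xi)\le Ap\le-(g+\gamma\xi)\chi_{\{p>0\}}$ in $\omega$. This gives the regularity. Then $Ap=0$ a.e. on $\{p=0\}$, and (16) follows. Set

$$
\varphi=\zeta p,\qquad\eta=-\gamma\zeta\xi\chi_{\{p>0\}},\qquad v=-\zeta g\chi_{\{p>0\}}-2a\nabla\zeta\cdot\nabla p+pA\zeta .
$$

We have $A\varphi=v+\eta$, and the direction is two-sided because $0\le p\le\gamma y$ in $\omega$. Now use (6) and (7). $\square$

**Proposition 3.6.** *If $f$ is Hölder continuous on $\bar\Omega$, there is $\beta_0\in(0,1)$, depending only on the data, such that every $\Lambda$-second order point satisfies*

$$
\kappa\le C\Big(\frac{1+\Lambda}{\gamma}\Big)^{\beta_0}.
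$$

*Proof.* Let $\delta$ be small, let $\gamma\ge\delta^{-4}$, and put $E=\{\xi>0,\ p\ge\delta\}$. After removing a null set from $E$, we have $\tau=0$ and $A\tau=0$ on $E$. By (9), every $x_0\in E$ satisfies

$$
y(x_0)\le C/\gamma,\qquad f(x_0)\le-\delta/\nu+C/\gamma .
$$

Take $r_0=\delta^{\sigma_2}$ with a sufficiently large fixed $\sigma_2\ge2$. Then $B_{4r_0}(x_0)\subset\Omega$. In $B_{r_0}(x_0)$, Hölder continuity gives $f\le-\delta/(2\nu)$, and (14) gives $y\le C\delta^4\le\delta^3$.

By Lemma 3.4, $p\ge0$ in the $\rho$-neighborhood $\omega$ of $E$, where $\rho=\delta^{\sigma_1\sigma_2}$. Choose $\zeta\in C_c^\infty(\omega)$ with $\zeta=1$ on $E$ and $\|\zeta\|_{C^2}\le C\rho^{-2}$. Lemma 3.1 and (17) yield

$$
\kappa\le C\delta+C(1+\Lambda)\gamma^{-1}\delta^{-4\sigma_1\sigma_2}.
$$

Set $\beta_0=1/(1+4\sigma_1\sigma_2)$ and $\delta=((1+\Lambda)/\gamma)^{\beta_0}$. This choice satisfies $\gamma\ge\delta^{-4}$. If $\delta$ is not small, the assertion follows from (7). $\square$

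### 3.3. Recovery of a Feasible Point.

The true state $S(u)$ can be strongly active at points where $p<0$, which conflicts with (3). We remove the contact force where $p$ is distinctly negative. A related modification of the control on the active set is used in [10]. Given a first order point, define

$$
\hat u=\begin{cases}-f&\text{on }\{S(u)=0\}\cap\{\nu u<-\kappa^{1/3}\},\\ u&\text{elsewhere.}\end{cases} \tag{18}
$$

This requires one solution of the obstacle problem.

**Proposition 3.7.** *For every first order point, $S(\hat u)=S(u)=:\hat y$. There are $\hat p\in-\mathcal K(\hat u)$ and $\hat\lambda\in\mathcal K(\hat u)^+$ such that*

$$
\|\hat y-y\|_V+\|\hat u-u\|+\|\hat p-p\|_V+\|\hat\lambda-\lambda\|_{V^*}\le C\big(\kappa^{1/6}+\gamma^{-1}\big).
$$

*Proof.* Suppose first that $\kappa=0$. Then $y=S(u)$ and $\xi=\xi_u$. Since $u+f=-\xi=0$ a.e. on $\{y=0,\ p<0\}$, we have $\hat u=u$, and we may take $\hat p=p$ and $\hat\lambda=\lambda$.

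Let $\kappa>0$ and $\delta=\kappa^{1/3}$. By Lemma 2.3, $\xi_u$ is bounded, and therefore $\xi_u=-(u+f)\chi_{\{S(u)=0\}}$. Thus $\hat u=u+\xi_u\chi_{\{p<-\delta\}}$. This control has the state $\hat y=S(u)$ and the contact force $\hat\xi=\xi_u\chi_{\{p\ge-\delta\}}$.

Since $y$ is a non-negative supersolution, $y\ge\hat y$. Put $\pi=\gamma(y-\hat y)\ge0$. Then

$$
A\pi=\gamma(\xi-\xi_u),\qquad\|\pi\|_V^2=\gamma^2\langle\xi-\xi_u,y-\hat y\rangle\le\kappa. \tag{19}
$$

*The adjoint state.* Define

$$
\hat p=(p_+-\pi)_+-(p_--\delta)_+ .
$$

On $\{\hat y=0\}$ we have $\pi=\gamma y\ge p_+$. So $\hat p\le0$ q.e. on this set, and $\hat p=0$ a.e. on $\{\hat\xi>0\}$. Hence $-\hat p\in\mathcal K(\hat u)$.

We have $p-\hat p=m_1-m_2$, where $m_1=\min(p_+,\pi)$ and $m_2=\min(p_-,\delta)$. By (8) and (19),

$$
\|m_1\|_V^2=\langle Ap_+,m_1\rangle+\int_{\{p_+>\pi\}}a\nabla(\pi-p_+)\cdot\nabla\pi\le C\kappa^{1/2},
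$$

$$
\|m_2\|_V^2=\langle Ap_-,m_2\rangle\le C\delta .
$$

Therefore $\|\hat p-p\|_V\le C\kappa^{1/6}$.

*The multiplier.* Define $\hat\lambda=\vartheta-\gamma\hat\xi$. It belongs to $\mathcal K(\hat u)^+$, because $\vartheta$ is concentrated on $\{y=0\}\subset\{\hat y=0\}$. Moreover,

$$
\hat\lambda-\lambda=A\pi+m,\qquad m:=\gamma\xi_u\chi_{\{p<-\delta\}}.
$$

Let $\phi\in C_c^\infty(\Omega)$. Testing $Ap_-\le C$ with $\phi^2p_-$ and using $\|p\|_\infty\le C$ gives $\int\phi^2|\nabla p_-|^2\le C\|\phi\|_V^2$. Hence $\|\,p_-|\phi|\,\|_V\le C\|\phi\|_V$. Since $\xi p_-=0$, (19) implies

$$
|(m,\phi)|\le\delta^{-1}\big(\gamma\xi_u,p_-|\phi|\big)=-\delta^{-1}\big\langle A\pi,p_-|\phi|\big\rangle\le C\delta^{-1}\kappa^{1/2}\|\phi\|_V .
$$

Thus $\|\hat\lambda-\lambda\|_{V^*}\le C\kappa^{1/6}$.

*The control.* The same calculation with $p_-$ in place of $p_-|\phi|$ gives $\|m\|_1\le C\kappa^{1/6}$. Since $\xi_u$ is bounded, $\|\hat u-u\|^2\le C\kappa^{1/6}/\gamma$. Young's inequality and (19) finish the proof. $\square$

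We can now state the main result.

**Theorem 3.8.** *Let Assumption 2.1 hold, and let $(y,u,\xi)$ be a $\Lambda$-second order point of (2) with $\gamma\ge2$. Then the control $\hat u$ from (18) is $\varepsilon$-strongly stationary for (1), with*

$$
\varepsilon=C\Big(\frac{1+\Lambda}{\log\gamma}\Big)^{1/6}.
$$

*If $f$ is Hölder continuous on $\bar\Omega$, one may take*

$$
\varepsilon=C\Big(\frac{1+\Lambda}{\gamma}\Big)^{\beta}.
$$

*In both cases, $(S(\hat u),\hat u)$ and the multipliers in (3) lie within distance $\varepsilon$ of $(y,u,p,\lambda)$ in $V\times L^2(\Omega)\times V\times V^*$. The constants $C$ and $\beta>0$ depend only on the data of (1).*

*Proof.* Take $\hat p$ and $\hat\lambda$ from Proposition 3.7. We have $Ap+j'(y)=\lambda$ and $\nu u=p$, and $j'$ is Lipschitz continuous on $L^2(\Omega)$. Hence the residual in (3) is at most $C(\kappa^{1/6}+\gamma^{-1})$. Apply Proposition 3.3, or Proposition 3.6 with $\beta=\beta_0/6$. $\square$

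Consider the method which computes $\Lambda$-second order points for $\gamma_k=2^k$, with $\Lambda$ fixed, and stops when $\kappa^{1/6}+\gamma_k^{-1}\le\mathrm{tol}$. It terminates for every $\mathrm{tol}>0$, and (18) returns a $(C\,\mathrm{tol})$-strongly stationary control. For Hölder continuous $f$, it needs $O(\log(1/\mathrm{tol}))$ updates of $\gamma$.

### 3.4. Remarks on Exactness.

The tolerance cannot be set to zero. The following result is in the spirit of [6].

**Proposition 3.9.** *Let $j(y)=\frac12\|y-1\|^2$. Suppose that $f>0$ on a set of positive measure, that*

$$
\sup_\Omega G(\nu^{-1}G1+f_+)<1,
$$

*and that $G(\nu^{-1}G1+f)$ takes a negative value. Then, for every $\gamma$, no first order point of (2) is feasible for (1).*

These conditions are open in $(f,\nu)\in L^\infty(\Omega)\times(0,\infty)$. They hold if $Gf$ changes sign, $f$ is small and $\nu$ is large.

*Proof.* Suppose that a first order point is feasible. Since $g=y-1\ge-1$, (8) gives $u\le\nu^{-1}G1$. Hence $y=S(u)\le G(\nu^{-1}G1+f_+)<1$. So $g<0$, and (8) yields $p\ge0$.

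By (16) and complementarity, $Ap=-g\chi_{\{p>0\}}\ge0$. The strong maximum principle leaves two cases.

If $p>0$ in $\Omega$, then $y>0$ and $\xi=0$. This contradicts $y\le G(\nu^{-1}G1+f)$.

If $p=0$, then $0=Ap=-g>0$ on $\{y>0\}$, so $y=0$. But then $f=-\xi\le0$, which is again a contradiction. $\square$

The second order condition is also needed.

**Example 3.10.** Let $Ae=\mu e$, $e>0$, be the first Dirichlet eigenpair. The function $e$ is Hölder continuous on $\bar\Omega$. Take $f=-e$ and $j(y)=\frac12\|y-de\|^2$ with $d>2\nu\mu$. Put

$$
s=\frac{\gamma-d}{\gamma^2/\nu-2\mu\gamma-1},\qquad t=\frac{d-s-\mu\gamma s}{\gamma}.
$$

Then $\gamma s\to\nu$ and $\gamma t\to d-\nu\mu$. For large $\gamma$, the point $y=se$, $u=\gamma se/\nu$, $\xi=te$ is a first order point with $\vartheta=\tau=0$.

We have $u+f=(\mu s-t)e<0$ for large $\gamma$. Hence $S(u)=0$, $\hat u=u$ and $\mathcal K(\hat u)=\{0\}$. The residual in (3) is at least $\nu\|u\|$, which tends to $\nu\|e\|>0$.

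Since $\langle\eta,\varphi\rangle=\|\varphi\|_V^2-(v,\varphi)$, every first order point is a $\Lambda$-second order point with $\Lambda=C\gamma$. Thus the condition $\Lambda=o(\gamma)$, under which the second bound of Theorem 3.8 tends to zero, cannot be relaxed to $\Lambda=O(\gamma)$.

## 4. LIMITING STATIONARITY CONDITIONS

In this section $A=-\Delta$, and $f$ is continuous in $\Omega$. Constants may also depend on $\Lambda$ and on fixed balls and cutoff functions, but not on $\gamma$.

### 4.1. M-Stationarity.

The following inequality provides the compactness that is missing for first order points.

**Lemma 4.1.** *Every non-negative $q\in W^{2,4}(\mathbb R^n)\cap L^\infty(\mathbb R^n)$ with compact support satisfies*

$$
\int|\nabla q|^4\le C(n)\|q\|_\infty\int\big(|\nabla q|^2|\Delta q|+q(\Delta q)^2\big).
$$

*Proof.* By mollification we may assume that $q$ is smooth. Multiply the identity $\frac12\Delta|\nabla q|^2=|D^2q|^2+\nabla q\cdot\nabla\Delta q$ by $q$ and integrate by parts. This gives

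$$
\int q|D^2q|^2=\frac32\int|\nabla q|^2\Delta q+\int q(\Delta q)^2 .
$$

Moreover, $\int(\partial_iq)^4=-3\int q(\partial_iq)^2\partial_{ii}q$. By the Cauchy–Schwarz inequality, $\int(\partial_iq)^4\le9\int q^2(\partial_{ii}q)^2$. Combining the two relations proves the lemma. $\square$

**Theorem 4.2.** *Let Assumption 2.1 hold with $A=-\Delta$ and $f$ continuous in $\Omega$. Let $(y_k,u_k,\xi_k)$ be $\Lambda$-second order points for $\gamma_k\to\infty$, with $\Lambda$ fixed. Then the sequence is relatively compact in $V\times L^2(\Omega)\times V^*$, and every accumulation point $(y,u,\xi)$ is feasible for (1). Moreover, $p=\nu u$ belongs to $V$, the functional $\lambda=Ap+j'(y)$ is a difference of non-negative elements of $V^*$, and*

$$
p=0\ \ \xi\text{-a.e.},\qquad|\lambda|\big(\{y>0\}\cup\{p>0\}\big)=0,\qquad\lambda\ge0\ \text{ on }\{p<0\}. \tag{20}
$$

This is M-stationarity in the sense of [23], with the biactive set decomposed according to the sign of $p$.

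*Proof.* By Proposition 2.4 we may pass to a subsequence such that $p_k\rightharpoonup p$ in $V$, $p_k\to p$ in $L^2(\Omega)$ and a.e., and $\xi_k\rightharpoonup\xi$ weakly-$*$ in $L^\infty(\Omega)$. Then $\xi_k\to\xi$ in $V^*$, $y_k\to y$ in $V$ and locally uniformly, $g_k\to g:=j'(y)$ in $L^2(\Omega)$, and $\lambda_k\rightharpoonup\lambda$ in $V^*$.

Since $(\xi_k,|p_k|)=\gamma_k(\xi_k,y_k)\le C/\gamma_k$, the limit is feasible and $p=0$ $\xi$-a.e. The inequalities $Ap_\pm\le C$ pass to the limit and give the asserted structure of $\lambda$. On each compact subset of $\{y>0\}$, both $y_k$ and $\tau_k$ are eventually positive. Hence $\lambda=0$ on $\{y>0\}$.

Passing to the limit in (8) gives $Ap_-\le g\chi$, where $0\le\chi\le1$ and $\chi=1$ a.e. on $\{p<0\}$. Thus, for $0\le\phi\in C_c^\infty(\Omega)$,

$$
\langle\lambda,\phi p_-\rangle=\langle g\chi-Ap_-,\phi p_-\rangle\ge0 .
$$

This proves the last condition in (20).

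It remains to treat $\{y=0,\ p>0\}$. Quasi every point is a Lebesgue point of $p$, see [11, Sec. 4.8]. Let $x_0$ be such a point with $y(x_0)=0$ and $p(x_0)>0$.

*Step 1: $p_k\ge0$ in a fixed ball around $x_0$.* We have $f(x_0)\le-p(x_0)/\nu$. Otherwise, the inequality $\Delta y\le-f-p/\nu$ would make the mean of $\Delta y$ negative on all small balls around $x_0$. The spherical means of $y$ would then be negative, which is impossible.

Fix $0<\delta<\min(\delta_0,p(x_0))$. Choose $r_0\le\delta^2$ such that $B_{2r_0}(x_0)\subset\Omega$, and such that $f\le-\delta/(2\nu)$ and $y_k\le\delta^3$ in this ball for all large $k$. Let $\rho=r_0^{\sigma_1}$ and $B=B_{\rho/2}(x_0)$. For large $k$ there is $x_k\in B$ with $p_k(x_k)\ge\delta$. Lemma 3.4, applied at $x_k$, gives $p_k\ge0$ in $B$.

*Step 2: higher integrability.* Let $0\le\zeta\in C_c^\infty(B)$ and $q_k=\zeta p_k$. Lemma 3.5, used with a larger cutoff function, gives

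$$
\gamma_k^2\int_{\operatorname{supp}\zeta}\xi_kp_k\le C,\qquad\Delta q_k=\gamma_k\zeta\xi_k\chi_{\{p_k>0\}}+R_k,\qquad\|R_k\|\le C. \tag{21}
$$

Estimates (12) and (14), with a radius proportional to $y_k^{1/2}$, give $|\nabla y_k|^2\le Cy_k$ on $\operatorname{supp}\zeta$. Almost everywhere on $\{\xi_k>0\}$ we have $p_k=\gamma_ky_k$ and $\nabla p_k=\gamma_k\nabla y_k$. Hence $|\nabla q_k|^2\le C\gamma_kp_k$ on this set. Since $\xi_k$ is bounded, (21) yields

$$
\int|\nabla q_k|^2|\Delta q_k|\le C\big(1+\|\nabla q_k\|_4^2\big),\qquad\int q_k(\Delta q_k)^2\le C .
$$

Lemma 4.1 now shows that

$$
\|\nabla(\zeta p_k)\|_4\le C. \tag{22}
$$

*Step 3: passage to the limit.* By Step 2, $\Delta(q_k^2)=2q_k\Delta q_k+2|\nabla q_k|^2$ is bounded in $L^2(\Omega)$. Therefore

$$
\langle\lambda_k,q_k^2\rangle=-\big(p_k,\Delta(q_k^2)\big)+(g_k,q_k^2)\to\langle\lambda,\zeta^2p^2\rangle .
$$

The left side equals $-\gamma_k\int\xi_kq_k^2$, which tends to zero by (21). Since $\zeta$ is arbitrary, $p^2\lambda=0$ in $B$.

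Countably many such balls cover $\{y=0,\ p>0\}$ up to a set of capacity zero. This proves (20). $\square$

Approximate strong stationarity does not pass to the limit in general, because $\mathcal K(u)$ depends discontinuously on $u$.

**Example 4.3.** Let $(\mu,e)$ and $f=-e$ be as in Example 3.10. Choose an admissible $\ell$ with $\ell_y(x,s)=-\nu\mu e(x)-\nu\mu^2s$ for $0\le s\le1$. For large $\gamma$, put $t=\gamma^{-1/2}$ and

$$
y=te,\qquad u=(1+\mu t)e,\qquad\xi=0 .
$$

This is a first order point with $\vartheta=0$. Two-sided directions have $\eta=0$, so the Hessian equals $\nu(\|A\varphi\|^2-\mu^2\|\varphi\|^2)\ge0$. Thus it is a second order point. In the limit, $y=\xi=0$ and $p=\nu e>0$, so strong stationarity fails.

### 4.2. Generic Targets.

Now let $j(y)=\frac12\|y-y_d\|^2$ and $f\in C^\infty(\Omega)\cap L^\infty(\Omega)$. In any open set where $\lambda=\xi=0$, the state solves

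$$
\mathcal Ly:=\nu\Delta^2y+y=y_d-\nu\Delta f. \tag{23}
$$

Let $\mathcal B$ be the countable family of balls $B$ with rational center and radius such that the doubled ball $2B$ is relatively compact in $\Omega$.

**Lemma 4.4.** *Let $n\ge2$ and $m\in\mathbb N_0$. For all $y_d$ in a residual subset of $C^m(\bar\Omega)$, the following holds. If $B\in\mathcal B$ and $y\ge0$ is a bounded solution of (23) in $2B$, then $\{y=0\}\cap\bar B$ has capacity zero.*

*Proof.* For $B\in\mathcal B$ and $l\in\mathbb N$, let $\mathcal E_{B,l}$ be the set of targets for which (23) has a solution in $2B$ with $0\le y\le l$ and $\operatorname{cap}(\{y=0\}\cap\bar B)\ge1/l$. By Baire's theorem, it suffices to show that each $\mathcal E_{B,l}$ is closed and has empty interior.

Consider a convergent sequence in $\mathcal E_{B,l}$. By interior estimates, a subsequence of the associated solutions converges locally uniformly in $2B$. Every neighborhood of the limiting zero set in $\bar B$ eventually contains their zero sets in $\bar B$. Outer regularity of the capacity shows that $\mathcal E_{B,l}$ is closed.

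Put $\psi_N(x)=e^{-\sqrt N}\sum_i\cos(Nx_i)$. All derivatives of $\psi_N$ tend to zero uniformly as $N\to\infty$. Let a target $y_d$ and a neighborhood of it be given. Using polynomial approximation and a cutoff function, we find a polynomial $P$ and, for all large $N$, a target $y_d^N$ in this neighborhood with

$$
y_d^N-\nu\Delta f=P+\mathcal L\psi_N\qquad\text{in }2B.
$$

We show that $y_d^N\notin\mathcal E_{B,l}$ for large $N$.

Let $0\le y\le l$ solve (23) for $y_d^N$. Then $w=y-\psi_N$ satisfies $\mathcal Lw=P$ and $|w|\le l+n$. We use the interior analytic estimates for elliptic equations [17, Sec. 7.5]. They give $\varrho>0$ and $C$, independent of $N$ and $y$, such that $w$ extends holomorphically to the complex ball of radius $2\varrho$ around each $x\in\bar B$, with $|\nabla w|\le C$.

At a complex critical point $z$ of $y$ in this ball, we have

$$
\sinh(N|\operatorname{Im}z_i|)\le|\sin(Nz_i)|\le Ce^{\sqrt N}\qquad\text{for all }i.
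$$

Hence $|\operatorname{Im}z|<\varrho/2$ once $N$ is large.

Suppose that $x\in\bar B$ is a non-isolated zero of $y$. Real zeros of $y$ are critical points, since $y\ge0$. Thus the complex critical set has an irreducible component $Z$ of positive dimension through $x$. The function $h(z)=\exp(-\sum_i(z_i-x_i)^2)$ satisfies $h(x)=1$ and

$$
|h(z)|=\exp\big(2|\operatorname{Im}z|^2-|z-x|^2\big)<1\qquad\text{for }z\in Z,\ |z-x|\ge\varrho .
$$

So $|h|$ attains its maximum on $Z$. By the maximum principle for irreducible analytic sets [9], $h$ is constant on $Z$. Then $Z$ lies in the ball of radius $\varrho$ and is compact. A compact analytic set in $\mathbb C^n$ is finite, which is a contradiction.

Therefore $y$ has finitely many zeros in $\bar B$. They have capacity zero because $n\ge2$. $\square$

**Theorem 4.5.** *Let $n\in\{2,3\}$, $A=-\Delta$, $f\in C^\infty(\Omega)\cap L^\infty(\Omega)$ and $m\in\mathbb N_0$, and let $j$ be the tracking functional. For all $y_d$ in a residual subset of $C^m(\bar\Omega)$, every accumulation point in Theorem 4.2 satisfies (20) and*

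$$
p\le0\quad\text{q.e. on }\{y=0\}.
$$

*Proof.* Let $y_d$ belong to the residual set of Lemma 4.4. Let $x_0$ be a Lebesgue point of $p$ with $y(x_0)=0$ and $p(x_0)>0$. By (22), $p$ belongs to $W^{1,4}$ near $x_0$. Since $n\le3$, it is continuous there, and hence positive in a neighborhood of $x_0$.

By (20), $\lambda=\xi=0$ in this neighborhood. So $y$ solves (23) in $2B$ for some $B\in\mathcal B$ containing $x_0$. By Lemma 4.4, $\{y=0\}\cap\bar B$ has capacity zero. Since $\mathcal B$ is countable, the assertion follows. $\square$

For these targets $-p\in\mathcal K(u)$. The only condition of strong stationarity that we have not established for the limit is $\lambda\ge0$ on the part of the biactive set where $p=0$. In particular, the limit is strongly stationary if that part has capacity zero.

The conclusion of Theorem 4.5 does not hold for C-stationary points in general. For $f=-e$, the point $(0,e,0)$ solves the limiting system of [16, Thm. 2.9] with $p=\nu e>0$ whenever $y_d\ge\nu\mu e$. This set of targets has non-empty interior in $C^m(\bar\Omega)$.
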